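\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\qedsymbol}{$\bullet$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{Stability and sharp error estimates for the Coco--Russo approximation of Neumann and Robin problems on smooth planar domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Coco--Russo method closes the five-point Laplacian on an unfitted grid by imposing the boundary condition on a biquadratic interpolant, at the projection of each ghost point onto the boundary. Its matrices are neither symmetric nor of positive type. We prove that the method is stable for Neumann and Robin problems on every smooth bounded planar domain, for all small steps $h$ and uniformly in the position of the grid. The geometry is taken to be exact, and a line of the stencil is shifted by one node if it meets a node carrying no unknown. The inverse matrix obeys the pointwise bounds of a Green function, and its $p$-norm has exact order $h^{-1/p}$ (the singular pure Neumann problem is treated with a multiplier). For $C^4$ solutions the maximum norm error is $O(h^2)$, and that of the gradient is $O(h^2|\log h|)$. The logarithm is attained whenever the curvature and the third normal derivative of the solution are nonzero at a boundary point whose normal is a grid direction. Each eigenvalue is approximated to second order. The main tool is a discrete Miranda--Talenti inequality on staircase half-planes of arbitrary slope.
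\end{abstract}

{\bf Keywords:} ghost-point method, Neumann and Robin conditions, discrete Green function, norm estimates, Miranda--Talenti inequality.

\section{Introduction}\label{sec:intro}

The stability of a finite difference scheme on an unfitted grid is a statement about a family of matrices whose boundary rows change irregularly with the step $h$. Here we study the matrices $A_h$ of the Coco--Russo method \cite{CR13} with its nine-point boundary stencil, on a smooth bounded planar domain, with a Neumann or Robin condition on the whole boundary. For the scheme specified in Subsection~\ref{ssec:method}, for small $h$ and for every position of the grid, we prove
\[
\|A_h^{-1}\|_p\asymp h^{-1/p},\qquad \|u_h-u\|_\infty=O(h^2),\qquad \|\nabla_hu_h-\nabla u\|_\infty=O(h^2|\log h|),
\]
where $1\le p\le\infty$ and $u\in C^4$ (Theorems~\ref{th:green} and~\ref{th:conv}). We also show that the logarithm cannot be removed, even on a disc with a cubic solution (Theorem~\ref{th:sharp}), and we treat the eigenvalues and the singular pure Neumann problem (Theorem~\ref{th:spec}).

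The material is arranged in the following way. Subsection~\ref{ssec:method} reviews the literature and describes the method, and Subsection~\ref{ssec:tools} collects the tools. Section~\ref{sec:flat} deals with straight boundaries and contains the inequality on which everything rests. Section~\ref{sec:curved} passes to curved domains and contains the norm, error and spectral estimates. Section~\ref{sec:final} lists the questions that remain open.

\subsection{Method description and motivation}\label{ssec:method}

Ghost-point methods keep the standard stencil at all interior nodes and use the boundary condition to write an equation for each exterior node that this stencil reaches. Coco and Russo \cite{CR11,CR13} impose the condition at the closest boundary point. A normal derivative can then be prescribed as easily as a value, and second order accuracy is observed for both the solution and its gradient. The method has been extended to higher order and used in several applications; see \cite{CR24,CCCP} and the references therein.

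Its analysis was started by Coco, Ekstr\"om, Russo, Serra-Capizzano and Stissi \cite{CERSS}. For Dirichlet conditions they found the growth $h^{-1/p}$ of $\|A_h^{-1}\|_p$ on an interval, and the spectral distribution on a rectangle. The Toeplitz structure behind their norm estimates is lost along a curved boundary. Convergence on general domains is listed as an open problem in \cite[Section 3.1]{ACZ}.

For the Neumann problem on curved domains, the classical convergence theorems of Bramble and Hubbard \cite{BH} and van Linde \cite{vL} concern boundary formulas designed to be of positive type, so that a maximum principle applies. For the recent $\varphi$-FD Neumann scheme \cite{DLLVW}, consistency is proved and stability is left open. Error bounds $O(h^2)$, with $O(h^2|\log h|)$ for the gradient, are known for interface problems with prescribed jumps \cite{BL} and for methods with unknowns on a separate interface mesh \cite{Zh}. In those two works the grid operator is the unmodified Laplacian of a box.

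We consider the problem
\begin{equation}\label{eq:pde}
-\Delta u+\gamma u=f\ \text{ in }\Omega,\qquad \partial_nu+\kappa u=g\ \text{ on }\Gamma=\partial\Omega .
\end{equation}
Throughout, $\Omega\subset\R^2$ is a bounded connected open set with $C^\infty$ boundary and outer normal $n$, $\gamma\ge0$ is a constant, and $0\le\kappa\in C^\infty(\Gamma)$. Except in Subsection~\ref{ssec:spec}, we assume that $\gamma>0$ or $\kappa\not\equiv0$.

The grid is an arbitrary translate of $h\Z^2$. The nodes in $\Omega$ are called \emph{interior} and form the set $\Omega_h$. A non-interior node is a \emph{ghost} node if one of its four neighbours is interior. Interior and ghost nodes are called \emph{active}, and each carries one unknown. Let $G$ be a ghost node and $B$ its closest point on $\Gamma$. Reflect and exchange the axes so that $\nu=-n(B)$ satisfies $\nu_1\ge\nu_2\ge0$. Write $B=G+h(x,y)$, and let $u_{ij}$ be the value of a grid function $u$ at the node $G+h(i,j)$, which we call $(i,j)$. The upwind biquadratic interpolant is
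\begin{gather*}
Q_Gu\,(G+hz)=\sum_{i,j=0}^2l_i(z_1)l_j(z_2)u_{ij},\\
l_0(t)=\tfrac12(1-t)(2-t),\qquad l_1(t)=t(2-t),\qquad l_2(t)=\tfrac12t(t-1).
\end{gather*}
With $\Delta_h$ the five-point Laplacian, the scheme is
\begin{equation}\label{eq:scheme}
\begin{aligned}
-\Delta_hu_h(P)+\gamma u_h(P)&=f(P)&&\text{for $P$ interior},\\
(\partial_n+\kappa)Q_Gu_h\,(B)&=g(B)&&\text{for $G$ ghost},
\end{aligned}
\end{equation}
and $A_h$ is the matrix of this square system.

One convention is needed. The signed distance of $(i,j)$ from $\Gamma$, positive inside, is $h(i\nu_1+j\nu_2)-|G-B|+O(h^2)$. Moreover $|G-B|\le h\nu_1+O(h^2)$, because $G$ has an interior neighbour. For small $h$ and $0\le j\le2$, the nodes $(2,j)$ and $(3,j)$ are therefore interior and $(1,j)$ is active. The nodes $(0,1)$ and $(0,2)$ are active too, except possibly when $\nu_2=O(h)$ and $x=1+O(h)$. If $(0,j)$ is not active, we shift the $j$-th line of the stencil inwards by one node, that is, we put $u_{0j}=3u_{1j}-3u_{2j}+u_{3j}$. Then $Q_G$ always reproduces quadratic polynomials. In \cite[Remark 3]{CR11} a smaller stencil is used at these exceptional nodes; see Subsection~\ref{ssec:comments}.

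The ghost equations are coupled with each other, and their off-diagonal entries have both signs. For example, if $\nu_1=\nu_2$ and $x=y=\frac12$, the weights of $u_{ij}$ in $\nu\cdot\nabla Q_Gu(B)$ are
\[
\frac1{8\sqrt2\,h}\begin{bmatrix}-6&-3&1\\-3&12&-1\\1&-1&0\end{bmatrix}.
\]
We use neither a maximum principle nor a variational formulation. We work with second differences, through a discrete form of the Miranda--Talenti identity, which expresses $\int(u_{z_1z_2}^2-u_{z_1z_1}u_{z_2z_2})$ as a boundary integral. The identity is classical \cite{Gr}, and so is its discrete form on rectangles \cite{JS}. The new point is that, on every straight staircase, the Coco--Russo equations make the boundary term strictly smaller than the interior one. Widman's hole-filling argument \cite{Wi} turns this into a Liouville theorem. A blow-up argument, in the manner of Avellaneda and Lin \cite{AL} and Simon \cite{Si}, then gives the estimates on curved domains.

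\subsection{Green function, splines and related tools}\label{ssec:tools}

Unless otherwise stated, constants depend only on $\Omega,\gamma,\kappa$. They never depend on $h$ or on the position of the grid. We write $B_R(z)$ for the disc of radius $R$ centred at $z$, and $e_1,e_2$ for the coordinate vectors.

The Green function $\cG$ of \eqref{eq:pde} gives $u(z)=\int_\Omega\cG(z,\cdot)f+\int_\Gamma\cG(z,\cdot)g$. For $z\ne\zeta$ in $\overline\Omega$ it satisfies \cite{Kr}
\begin{equation}\label{eq:G}
|\cG(z,\zeta)|\le C\bigl(1+\bigl|\log|z-\zeta|\bigr|\bigr),\qquad
|\partial_z^a\partial_\zeta^b\cG(z,\zeta)|\le C|z-\zeta|^{-|a|-|b|}\quad(1\le|a|+|b|\le3).
\end{equation}

We also use the following result from \cite{Os}. Let operators $\cS_h$ on a Banach space converge pointwise to a compact operator $\cS$, and let them all map the unit ball into one compact set. Then a closed subset of the resolvent set of $\cS$ is eventually free of eigenvalues of $\cS_h$. If $\mu\ne0$ is a semisimple eigenvalue of $\cS$ with eigenspace $V$, exactly $\dim V$ eigenvalues of $\cS_h$, counted with algebraic multiplicity, tend to $\mu$. Their distance from $\mu$ is $O(\|(\cS-\cS_h)|_V\|)$.

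Finally we need to pass from grid functions to functions. Let the grid be $\Z^2$, and let $U$ be the plane, a half-plane, or a translate of $\Omega/h$ with $h$ small. For a half-plane we allow some nodes of $\partial U$ to be declared interior. Every point of $\partial U$ has a ghost node within distance $3$. For a function $u$ on the active nodes and for $z\in\overline U$, define
\[
\eps(z)=\eps_u(z)=\min_{\ell\text{ affine}}\ \max\bigl\{|u(P)-\ell(P)|:\ P\text{ active},\ |P-z|\le20\bigr\},
\]
and let $\ell_z$ be a minimizer. For each inactive node within distance $3$ of $U$, fix a cell whose corners are interior and within distance $6$ of it. Extend $u$ to that node by affine extrapolation from three of those corners. With $\varphi$ the centred quadratic B-spline, supported in $[-\frac32,\frac32]$, set
\[
\tilde u(z)=\sum_Pu(P)\,\varphi(z_1-P_1)\,\varphi(z_2-P_2),\qquad z\in\overline U .
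\]
The function $\tilde u$ is $C^{1,1}$. The map $u\mapsto\tilde u$ is linear and local, and it reproduces affine functions. Hence
\begin{gather}
|\partial^k(\tilde u-\ell_z)|\le C\eps(z)\quad\text{on }\overline U\cap B_2(z),\qquad|k|\le2,\label{eq:spline}\\
u(P)=\tilde u(z)+\nabla\tilde u(z)\cdot(P-z)+O(\eps(z)).\label{eq:taylor}
\end{gather}
Relation \eqref{eq:taylor} holds at the active nodes with $|P-z|\le20$ and at the added nodes with $|P-z|\le3$.

\section{Formulation and estimates on a half-plane}\label{sec:flat}

In this section the step is $1$ and $\Delta_1$ is the five-point Laplacian. We study the possible local limits of \eqref{eq:scheme}. A node on the limiting boundary line may have been inside or outside the curved domain, so both cases must be allowed.

\begin{definition}
A \emph{flat configuration} consists of a half-plane $H=\{z_1+sz_2>d\}$, with $0\le s\le1$, and a set $I$ of interior nodes with $H\cap\Z^2\subset I\subset\overline H\cap\Z^2$. For a ghost node $G$ with projection $B=G+(x,y)$ on $\partial H$, we put
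\[
N_Gu=(\partial_1+s\partial_2)Q_Gu\,(B).
\]
The case $H=\R^2$, $I=\Z^2$, without ghost nodes, is also included.
\end{definition}

For every ghost node we have
\begin{equation}\label{eq:geom}
x\ge0,\qquad y=sx,\qquad x+sy\le1 .
\end{equation}
If $s>0$, all nine nodes of the stencil are active. If $s=0$, then $N_G$ involves only $u_{00},u_{10},u_{20}$.

\begin{theorem}\label{th:MT}
There is an absolute constant $C$ such that, for every flat configuration and every finitely supported $u$,
\[
\int_H\eps_u^2\le C\,\cD^2,\qquad\text{where}\quad\cD^2=\sum_{P\in I}(\Delta_1u(P))^2+\sum_G(N_Gu)^2 .
\]
\end{theorem}

The proof takes the next three subsections. Let $X(P)$ and $Y(P)$ be the centred second differences of $u$ in the directions $e_1$ and $e_2$, so that $X+Y=\Delta_1u$. Let
\[
T(P)=u(P+e_1+e_2)-u(P+e_1)-u(P+e_2)+u(P)
\]
be the mixed difference on the cell with lower left corner $P$, and put
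\[
\cE=\sum_{P\in I}\bigl(X(P)^2+T(P-e_2)^2\bigr).
\]
Near a given ghost node we write $X_{ij},Y_{ij},T_{ij}$, as we do for $u$. Note that
\begin{equation}\label{eq:shift}
T_{00}=T_{10}+X_{10}-X_{11},\qquad T_{01}=T_{11}+X_{11}-X_{12}.
\end{equation}

\subsection{Summation by parts on a staircase}

Assume $s>0$. Then $P\in I$ implies $P+e_1\in I$ and $P+e_2\in I$. For a ghost node $G$, let $\chi_k=1$ if $G+e_k\in I$ and $\chi_k=0$ otherwise. For grid functions $a$ and $b$, with $b$ finitely supported, we have
\begin{multline}\label{eq:sbp}
\sum_{P\in I}\Bigl\{[a(P)-a(P-e_2)][b(P+e_1)-b(P)]-[a(P)-a(P-e_1)][b(P+e_2)-b(P)]\Bigr\}\\
=\sum_Ga_{00}\bigl\{\chi_1(b_{11}-b_{10})-\chi_2(b_{11}-b_{01})\bigr\}.
\end{multline}
This follows by collecting the coefficient of each value of $a$: at a node of $I$ the three contributions cancel.

We use \eqref{eq:sbp} with $a(P)=u(P+e_1)-u(P)$ and $b(P)=u(P)-u(P-e_2)$, and we add $s/2$ times the same identity for the pair $(1,b^2)$. With $\alpha=u_{10}-u_{00}$ and $\beta=u_{11}-u_{10}$, the result is
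\begin{multline}\label{eq:MTid}
\sum_{P\in I}\bigl(T(P-e_2)^2-X(P)Y(P)\bigr)\\
=\sum_G\Bigl\{(\alpha+s\beta)(\chi_1Y_{10}-\chi_2T_{00})-\frac s2\bigl(\chi_1Y_{10}^2-\chi_2T_{00}^2\bigr)\Bigr\}.
\end{multline}

The ghost equation expresses $\alpha+s\beta$ through second differences. Set
\[
\xi=1-x,\qquad m=s\xi=s-y,\qquad r=\tfrac12-y,\qquad\rho=\sqrt{x\xi}.
\]
By \eqref{eq:geom} we have $sy\le\xi$, and hence $y\le\rho\le\frac12$. Also $\xi y=m(1-\xi)$. Differentiating
\[
Q_Gu(G+z)=\sum_{j=0}^2l_j(z_2)\bigl[u_{1j}+(z_1-1)(u_{1j}-u_{0j})+l_2(z_1)X_{1j}\bigr],
\]
we obtain
\[
N_Gu=\alpha+s\beta+\cR-sr(X_{11}+Y_{11}),\qquad
\cR=t_0T_{00}+t_1T_{01}+\sigma_0X_{10}+\sigma_1X_{11}+\sigma_2X_{12},
\]
where
\begin{equation}\label{eq:coef}
\begin{aligned}
t_0&=\tfrac12y(3-y)-m(\tfrac32-y),&\qquad\sigma_0&=(x-\tfrac12)l_0(y)+\tfrac12\xi y(\tfrac32-y),\\
t_1&=-\tfrac12y(1-y)+mr,&\sigma_1&=(x-\tfrac12)l_1(y)-\xi y(1-y)+sr,\\
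&&\sigma_2&=(x-\tfrac12)l_2(y)+\tfrac12\xi yr.
\end{aligned}
\end{equation}
The squares of $X_{11},X_{12},T_{10},T_{11}$ are terms of $\cE$, and so is at least one of $X_{10}^2,T_{00}^2$. By \eqref{eq:shift}, the sum over $G$ of the squares of all differences occurring in $\cR$ is at most $C\cE$. Substituting $Y=\Delta_1u-X$ in \eqref{eq:MTid}, we therefore find
\begin{equation}\label{eq:Eq}
\cE=\sum_Gq_G+O\bigl(\cD^2+\cD\,\cE^{1/2}\bigr),\qquad
q_G=(\chi_1X_{10}+\chi_2T_{00})\,\cR-\frac s2\bigl(\chi_1X_{10}^2-\chi_2T_{00}^2\bigr).
\end{equation}

\subsection{Estimating the boundary terms $q_G$}

We say that $G$ has type A, B or C when $(\chi_1,\chi_2)$ is $(1,0)$, $(1,1)$ or $(0,1)$, respectively.

\begin{lemma}\label{lem:q}
Let $s>0$ and $\Sigma=0.742\,X_{10}^2+\frac15X_{11}^2+\frac1{20}X_{12}^2$. Then
\[
q_G\le\begin{cases}
\Sigma+\frac34T_{10}^2+\frac15T_{11}^2&\text{for type A},\\[2pt]
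\Sigma+\frac9{10}T_{00}^2+\frac15T_{01}^2&\text{for type B},\\[2pt]
\frac9{10}T_{00}^2+\frac15T_{01}^2+\frac1{20}T_{10}^2&\text{for type C}.
\end{cases}
\]
\end{lemma}

\begin{proof}
We use repeatedly Young's inequality $VW\le wV^2+W^2/(4w)$, with the weights $w$ of the statement.

\emph{Type A.} Since $(0,1)\notin H$, we have $s\le x+sy$, and so
\begin{equation}\label{eq:A}
m(1-y)\le\rho^2 .
\end{equation}
By \eqref{eq:shift},
\[
q_G=X_{10}\bigl(a_0X_{10}+a_1X_{11}+a_2X_{12}+t_0T_{10}+t_1T_{11}\bigr),
\]
where \eqref{eq:coef} gives
\begin{align*}
a_0&=\sigma_0+t_0-\tfrac s2=\tfrac12+\tfrac14y(1-y)-\xi l_0(y)-\tfrac m2\bigl[1+(1+\xi)(\tfrac32-y)\bigr],\\
a_1&=\sigma_1-t_0+t_1=-\tfrac12y(1+y)+m\bigl[\xi(3-2y)-\tfrac12-y\bigr],\\
a_2&=\sigma_2-t_1=\tfrac14y(1-y)+\tfrac m4\bigl[1-\xi(3-4y)\bigr].
\end{align*}
We bound the five coefficients in turn.
\begin{itemize}
\item The bracket in $a_0$ is at least $2$, while $m\ge\xi y$ and $l_0(y)+y\ge\frac78$. Thus $a_0\le\frac9{16}-\frac78\xi$.
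\item Since $\xi(1-2\xi)\le\frac14(1-\xi)$, we have $-a_1\le\frac34y+m(1-2\xi)\le y\le\rho$. By \eqref{eq:A} and $\xi\rho\le\sqrt{27}/16<\frac25$, we have $a_1\le m(1-y)(3\xi-\frac12)\le\frac52\xi\rho^2\le\rho$. Thus $|a_1|\le\rho$.
\item We have $4a_2\le y(1-y+\xi)$, and this bound increases with $y\in[0,\frac12]$. If $\xi\le\frac12$, then $y\le\rho$ and $\xi\le\rho$ give $4a_2\le\rho$. If $\xi\ge\frac12$, then $y\le x$ gives $4a_2\le2\rho^2\le\rho$. Also $-4a_2\le m(2-4y)\le2\rho^2\le\rho$. Thus $|a_2|\le\rho/4$.
\item Since $m\ge s^2y\ge y^3$, we have $t_0\le\frac12y(3-y)-y^3\le\frac12$. Also $-t_0\le2m(1-y)\le\frac12$.
\item We have $-\frac18\le t_1\le\frac12m(1-y)\le\frac18$.
\end{itemize}
After Young's inequality, the coefficient of $X_{10}^2$ is
\begin{align*}
a_0+\tfrac54a_1^2+5a_2^2+\tfrac13t_0^2+\tfrac54t_1^2
&\le\tfrac9{16}-\tfrac78\xi+\tfrac{25}{16}\xi(1-\xi)+\tfrac1{12}+\tfrac5{256}\\
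&\le\tfrac9{16}+\tfrac{121}{1600}+\tfrac1{12}+\tfrac5{256}<0.742 .
\end{align*}

\emph{Type B.} Now $x+sy\le s$, so $x\le\frac12$. Hence $\omega=\frac12-x$ lies in $[0,r]$, and $s\ge2y$, $m\ge y$. Put $\lambda=(sr)^2$, so that $0\le\lambda\le s/4$. We have
\[
q_G=(X_{10}+T_{00})\bigl[(\sigma_0-\tfrac s2)X_{10}+(t_0+\tfrac s2)T_{00}+t_1T_{01}+\sigma_1X_{11}+\sigma_2X_{12}\bigr].
\]
From \eqref{eq:coef} we get $-\frac18\le t_1\le sr$, $\ \sigma_1\le sr$, $\ 0\le\sigma_2\le yr\le\frac1{16}$, and
\begin{gather*}
\sigma_1=mr-y\bigl[\tfrac y2+\omega(3-2y)\bigr]\ge-\bigl(y-\tfrac52y^2+2y^3\bigr)\ge-\tfrac7{54},\\
-\tfrac12\le\sigma_0=\tfrac18y(3-2y)-\omega\bigl(1-\tfrac94y+y^2\bigr)\le\tfrac3{16}s,\\
-1\le t_0+\tfrac s2=3y-\tfrac32y^2-\tfrac s2-sr\le\tfrac58-\tfrac12r-\tfrac32r^2-sr\le\tfrac58-\tfrac92\lambda .
\end{gather*}
It follows that
\[
W=\tfrac54(t_1^2+\sigma_1^2)+5\sigma_2^2\le\tfrac54\Bigl(\tfrac1{64}+\bigl(\tfrac7{54}\bigr)^2+2\lambda\Bigr)+\tfrac5{256}\le\tfrac1{16}+\tfrac52\lambda .
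\]
We apply Young's inequality to the last three terms of $q_G$. It remains to show that
\begin{equation}\label{eq:B}
(X_{10}+T_{00})(aX_{10}+bT_{00})\le0.742\,X_{10}^2+0.9\,T_{00}^2
\end{equation}
for $a=\sigma_0-\frac s2+W$ and $b=t_0+\frac s2+W$. The bounds above give $-1\le a\le\frac1{16}+\frac54\lambda$ and $-1\le b\le\frac{11}{16}-2\lambda$. So $(a,b)$ lies in the pentagon with vertices
\[
(-1,-1),\quad(-1,\tfrac{11}{16}),\quad(\tfrac1{16},\tfrac{11}{16}),\quad(\tfrac38,\tfrac3{16}),\quad(\tfrac38,-1).
\]
Since \eqref{eq:B} is affine in $(a,b)$, it suffices to check it at the vertices, where it amounts to $(a+b)^2\le4(0.742-a)(0.9-b)$. This holds at all five. The closest case is the third, where it reads $0.5625\le0.577575$.

\emph{Type C.} Here $1\le x+sy\le s$, so $s=1$ and $x=y=\frac12$. Then $t_0=\sigma_0=\frac18$, $t_1=\sigma_1=-\frac18$ and $\sigma_2=0$. By \eqref{eq:shift},
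\[
q_G=T_{00}\bigl(\tfrac34T_{00}-\tfrac18T_{01}-\tfrac18T_{10}\bigr).
\]
The claim follows because $\frac34+\frac5{256}+\frac5{64}<\frac9{10}$.
\end{proof}

\subsection{Estimating the second differences}\label{ssec:second}

\begin{proof}[Proof of Theorem~\ref{th:MT}]
\emph{The case $s>0$.} We sum the bounds of Lemma~\ref{lem:q} over $G$. All the squares in them are terms of $\cE$. A term $X(P)^2$ occurs at most once in each of its three roles, so its total weight is at most $0.992$. For a term $T(P)^2$ there are two possibilities.
\begin{itemize}
\item If $P\notin I$, it can occur only as $T_{00}^2$, and as $T_{10}^2$ for type C. Its weight is at most $\frac9{10}+\frac1{20}$.
\item If $P\in I$, it can occur as $T_{10}^2$ for type A, as $T_{11}^2$, and as $T_{01}^2$. The second role requires $P-e_2\in I$ and the third requires $P-e_2\notin I$. Its weight is at most $\frac34+\frac15$.
\end{itemize}
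Thus $\sum_Gq_G\le0.992\,\cE$, and \eqref{eq:Eq} gives $\cE\le C\cD^2$. For $H=\R^2$ this follows from \eqref{eq:MTid}, whose right-hand side is then zero.

\emph{The case $s=0$.} We may assume $0\le d<1$. Let $\cE'$ be the sum $\cE$ formed with the set $I'=\{P_1\ge1\}$, and let $\alpha_j=u(1,j)-u(0,j)$. Identity \eqref{eq:MTid} is valid for $I'$ with $s=0$, and it gives
\begin{equation}\label{eq:s0}
\cE'+\sum_j\alpha_jX(1,j)=O\bigl(\cD\,(\cE'^{1/2}+\|\alpha\|_2)\bigr).
\end{equation}
We write $\doteq$ for equality up to a sequence of $\ell^2$ norm $O(\cD)$. If $d>0$, then $I=I'$ and $\alpha_j\doteq(\frac12-d)X(1,j)$. Since $|\frac12-d|\le\frac12$, we get $\cE'\le C\cD^2$.

Now let $d=0$. If $(0,j)\notin I$, then $(0,j)$ is a ghost node with $x=0$, and $X(1,j)\doteq2\alpha_j$. If $(0,j)\in I$, then $(-1,j)$ is a ghost node with $x=1$, so $u(-1,j)\doteq u(1,j)$ and $X(0,j)\doteq2\alpha_j$. Because $Y(1,j)-Y(0,j)=\alpha_{j-1}-2\alpha_j+\alpha_{j+1}$, in this second case we have
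\begin{equation}\label{eq:four}
X(1,j)\doteq4\alpha_j-\alpha_{j-1}-\alpha_{j+1}.
\end{equation}
Observe that
\[
\alpha_j(3\alpha_j-\alpha_{j-1}-\alpha_{j+1})\ge2\alpha_j^2-\tfrac12(\alpha_{j-1}^2+\alpha_{j+1}^2).
\]
Summing over both kinds of $j$, we obtain $\sum_j\alpha_jX(1,j)\ge\|\alpha\|_2^2-C\cD\|\alpha\|_2$. By \eqref{eq:s0}, $\cE'+\|\alpha\|_2^2\le C\cD^2$. This also controls $X(0,j)$ for $(0,j)\in I$.

\emph{Conclusion.} In every case, the values of $X$ and $Y$ on $I$, and those of $T$ on the cells contained in $H$, have $\ell^2$ norm $O(\cD)$. Fix $z\in H$. The nodes with $|P_2-z_2|\le25$ and $P_1\ge z_1+30$ lie in $H$. Take the first two columns of such nodes, and an affine $\ell$ that equals $u$ at three corners of a cell between them. The values of $T$ and $Y$ bound $u-\ell$ on these two columns. The values of $X$ carry the bound to the left along each row, up to and including its first non-interior node. A ghost node of type C is reached by means of $Y_{01}$. Thus $\eps(z)$ is at most $C$ times the largest of the above differences within a fixed distance of $z$. We square and integrate over $H$.
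\end{proof}

\subsection{A Liouville theorem}

\begin{theorem}\label{th:liouville}
In a flat configuration, let $\Delta_1v=0$ on $I$, and let $N_Gv$ be the same for all ghost nodes $G$. If $|v(P)-v(P')|=O(\log(2+|P|))$ for neighbouring active nodes, then $v$ is affine.
\end{theorem}

\begin{proof}
Subtracting a linear function, we may assume $N_Gv=0$. Move the origin to a point of $\partial H$, and let $\nu$ be the normal to $\partial H$. For $R\ge20$ put
\[
E(R)=\int_{H\cap B_R(0)}\eps_v^2,\qquad A=H\cap\{R<|z|<4R\}.
\]
Let $\eta$ be a radial cutoff, equal to $1$ for $|z|\le2R$ and to $0$ for $|z|\ge3R$, with $|\partial^k\eta|\le CR^{-|k|}$ for $|k|\le2$. Then $\Delta_1\eta=O(R^{-2})$. Since $\partial_\nu\eta=0$ on $\partial H$, also $N_G\eta=O(R^{-2})$.

Let $\ell$ be affine with $\partial_\nu\ell=0$, and let $V=v-\ell$. For a stencil $L$ at $P$ whose weights $c_{P'}$ sum to zero,
\[
L(\eta V)=\eta(P)LV+V(P)L\eta+\sum_{P'}c_{P'}\bigl(\eta(P')-\eta(P)\bigr)\bigl(V(P')-V(P)\bigr).
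\]
We take $L=\Delta_1$ and $L=N_G$, for which $LV=0$. Theorem~\ref{th:MT} applied to $\eta V$, together with \eqref{eq:taylor}, gives
\begin{equation}\label{eq:cacc}
E(R)\le C\int_A\Bigl(R^{-4}|\tilde v-\ell|^2+R^{-2}|\nabla(\tilde v-\ell)|^2+R^{-2}\eps_v^2\Bigr).
\end{equation}
With $\ell=0$, the growth assumption yields $E(R)=O(\log^2R)$.

On the other hand, by the Poincar\'e and trace inequalities on a half annulus and by scaling, there is an affine $\ell$ with $\partial_\nu\ell=0$ for which the first two terms in \eqref{eq:cacc} contribute at most
\[
C\int_A|D^2\tilde v|^2+\frac CR\int_{\partial A\cap\partial H}|\partial_\nu\tilde v|^2 .
\]
By \eqref{eq:spline}, $|D^2\tilde v|\le C\eps_v$. If $\zeta\in\partial H$ and $z\in H\cap B_2(\zeta)$, the equation at a ghost node near $\zeta$ gives $\partial_\nu\ell_z=O(\eps_v(z))$, and so $\partial_\nu\tilde v(\zeta)=O(\eps_v(z))$. Therefore $E(R)\le C(E(4R)-E(R))$, that is,
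\[
E(R)\le\frac C{C+1}\,E(4R).
\]
Iterating and using $E(4^kR)=O(k^2)$, we find $E(R)=0$ for all $R$. Hence $v$ is affine. For $H=\R^2$ the proof is the same, with no restriction on $\ell$.
\end{proof}

\section{Problem formulation on curved domains and related analysis}\label{sec:curved}

The analysis has three stages. In Subsection~\ref{ssec:resid} we show that the spline of a discrete solution solves the continuous problem, up to residuals controlled by $\eps$. In Subsection~\ref{ssec:entries} we bound $\eps$ by means of Theorem~\ref{th:liouville}. The remaining subsections draw the consequences.

\subsection{Grid units and comparison with the continuous problem}\label{ssec:resid}

We translate and dilate so that the grid becomes $\Z^2$. The domain and its boundary become $\Omega^h$ and $\Gamma^h$, and we keep the names $n$, $\kappa$ and $\cG$. The derivative bounds in \eqref{eq:G} are unchanged, and the logarithm becomes $\log(h|z-\zeta|)$. The \emph{data} of a grid function $u$ are
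\[
\hat f(P)=-\Delta_1u(P)+h^2\gamma u(P),\qquad\hat g(G)=(\partial_n+h\kappa)Q_Gu\,(B).
\]
They equal $h^2$ and $h$ times the corresponding entries of $A_hu$. Let $\Lambda=\{z\in\Omega^h:\dist(z,\Gamma^h)\le6\}$. In any disc of radius $R\ge1$, the area of $\Lambda$ and the length of $\Gamma^h$ are $O(R)$.

\begin{lemma}\label{lem:resid}
For every grid function $u$ we can write
\[
-\Delta\tilde u+h^2\gamma\tilde u=g_0-\dv F\ \text{ in }\Omega^h,\qquad(\partial_n+h\kappa)\tilde u=g_1\ \text{ on }\Gamma^h,
\]
where $F$ has compact support in $\Omega^h$, $|F|\le C\eps$, and
\begin{align*}
g_0&=O(\eps+h^2|\tilde u|)&&\text{in }\Lambda,\\
g_0&=\hat f(P)+O(h^2\eps+h^2|\nabla\tilde u|)&&\text{in }\Omega^h\setminus\Lambda,\\
g_1&=\hat g(G)+O(\eps+h|\nabla\tilde u|+h^2|\tilde u|)&&\text{on }\Gamma^h .
\end{align*}
Here $P$ is a nearest node, and $G$ a nearest ghost node, to the point considered.
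\end{lemma}

\begin{proof}
Let $\varphi_0$ be the indicator function of $[-\frac12,\frac12]$. Then $\varphi''$ is the centred second difference of $\varphi_0$, and $\varphi=\varphi_0+\varphi_1'$ with $\varphi_1$ Lipschitz and supported in $[-\frac32,\frac32]$. Hence
\[
\Delta\tilde u=\sum_P\bigl(X(P)\,\varphi_0\otimes\varphi+Y(P)\,\varphi\otimes\varphi_0\bigr)(\cdot-P).
\]
Define the vector field
\[
F=\sum_P\bigl(Y(P)\,\varphi_1\otimes\varphi_0,\ X(P)\,\varphi_0\otimes\varphi_1\bigr)(\cdot-P),
\]
where the sum runs over the interior nodes at distance greater than $3$ from $\Gamma^h$. The functions $F$, $\dv F$ and $\Delta\tilde u$ are $O(\eps)$, which settles the claim in $\Lambda$. Outside $\Lambda$ we have $\Delta\tilde u-\dv F=\Delta_1u(P)$, with $P$ the nearest node, and we use \eqref{eq:taylor}. For $g_1$, insert \eqref{eq:taylor} in the definition of $\hat g(G)$. The claim follows because $Q_G$ reproduces affine functions, and $n$ and $\kappa$ vary by $O(h)$ over bounded distances.
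\end{proof}

Let $\mu$ be the measure with density $g_0$ in $\Omega^h$ plus the measure with density $g_1$ on $\Gamma^h$. Green's formula gives
\begin{equation}\label{eq:rep}
\tilde u(z)=\int\cG(z,\zeta)\,d\mu(\zeta)+\int\nabla_\zeta\cG(z,\zeta)\cdot F(\zeta)\,d\zeta .
\end{equation}
To avoid singular integrals we average the gradient. For $z\in\overline{\Omega^h}$, choose an open unit disc in $\Omega^h$ whose closure contains $z$. Let $\psi_z$ be a translate of a fixed smooth bump of mass one, supported in that disc, and put
\[
K(z,\zeta)=\int\psi_z(z')\nabla_{z'}\cG(z',\zeta)\,dz'=-\int\nabla\psi_z(z')\,\cG(z',\zeta)\,dz' .
\]
By \eqref{eq:spline} and \eqref{eq:rep},
\begin{equation}\label{eq:repgrad}
\nabla\tilde u(z)=\int K(z,\zeta)\,d\mu(\zeta)+\int\nabla_\zeta K(z,\zeta)F(\zeta)\,d\zeta+O(\eps(z)).
\end{equation}
By \eqref{eq:G}, there are constants $C$ and $C_0\ge2$ such that, for $k=0,1$ and $R\ge4$,
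\begin{align}
|\nabla_\zeta^kK(z,\zeta)|&\le C(1+|z-\zeta|)^{-1-k},\label{eq:K1}\\
|\nabla_\zeta^kK(z,\zeta)-\nabla_\zeta^kK(z',\zeta)|&\le CR\,|z-\zeta|^{-2-k}\qquad\text{if }|z-z'|\le R,\ |z-\zeta|\ge C_0R.\label{eq:K2}
\end{align}
For \eqref{eq:K2}, we join the supports of $\psi_z$ and $\psi_{z'}$ by paths of length $O(R)$ inside $\Omega^h$.

The next lemma is the form in which we use the Liouville theorem.

\begin{lemma}\label{lem:blow}
Let $h\to0$ along a sequence of grids, let $z_h\in\overline{\Omega^h}$, and let $v_h$ be grid functions. Assume that there is $C_1$ such that, for every fixed $R\ge4$:
\begin{itemize}
\item[(i)] $\eps_{v_h}+|\nabla\tilde v_h-\nabla\tilde v_h(z_h)|\le C_1\log R$ on $\overline{\Omega^h}\cap B_R(z_h)$, for $h$ small enough;
\item[(ii)] $h|\nabla\tilde v_h(z_h)|+h^2|\tilde v_h(z_h)|\to0$;
\item[(iii)] in $B_R(z_h)$, the interior data of $v_h$ and the oscillation of its ghost data tend to zero.
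\end{itemize}
Then $\eps_{v_h}(z_h)\to0$.
\end{lemma}

\begin{proof}
It suffices to find, in any subsequence, a further one along which the claim holds. Translate by lattice vectors so that $z_h$ is bounded. Let $\ell_h$ be the first order Taylor polynomial of $\tilde v_h$ at $z_h$. By (i) and \eqref{eq:taylor}, $v_h-\ell_h$ is locally bounded.

After a lattice symmetry and a diagonal extraction, $\Omega^h$ converges locally to the plane or to a half-plane $\{z_1+sz_2>d\}$ with $0\le s\le1$. We may also assume that each node is eventually always interior or always non-interior. This defines a flat configuration, and we may assume that $v_h-\ell_h\to v$ at its active nodes.

The weights of each ghost row converge to those of $-(1+s^2)^{-1/2}N_G$. Indeed, if $s>0$, the stencil is eventually the unshifted upwind one. If $s=0$, the weights on the lines $j=1,2$ tend to zero, so their orientation and any shift are irrelevant.

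By (ii) and (iii), $\Delta_1v=0$ on $I$. The numbers $(\partial_n+h\kappa)\ell_h(B)$ belonging to two fixed ghost nodes differ by $O(h|\nabla\tilde v_h(z_h)|+h^2|\tilde v_h(z_h)|)$. So $N_Gv$ does not depend on $G$. By (i), the differences of $v$ grow at most logarithmically. Theorem~\ref{th:liouville} shows that $v$ is affine, and hence $\eps_{v_h}(z_h)\to0$.
\end{proof}

\subsection{Estimating the entries of $A_h^{-1}$}\label{ssec:entries}

In the original units, let $w_Z=h^2$ for an interior node $Z$ and $w_Z=h$ for a ghost node.

\begin{theorem}\label{th:green}
Under the assumptions of Subsection~\ref{ssec:method}, there are $h_0>0$ and $C$, depending only on $\Omega,\gamma,\kappa$, such that $A_h$ is invertible for $h\le h_0$ and every position of the grid. For all active nodes $P,P',Z$ with $|P-P'|=h$,
\begin{align*}
|(A_h^{-1})_{PZ}|&\le Cw_Z\bigl(1+\bigl|\log(|P-Z|+h)\bigr|\bigr),\\
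\frac{|(A_h^{-1})_{P'Z}-(A_h^{-1})_{PZ}|}{h}&\le\frac{Cw_Z}{|P-Z|+h}.
\end{align*}
\end{theorem}

\begin{proof}
We work in grid units. Let $u$ be any grid function whose data equal $\theta\ge0$ at $Z$ and vanish elsewhere. Put $\br z=1+|z-Z|$ and $L(z)=1+|\log(h\br z)|$, and define
\[
M=\sup_{\overline{\Omega^h}}\br z^{3/2}\eps(z),\qquad
M'=\sup_{\overline{\Omega^h}}\Bigl(\br z|\nabla\tilde u(z)|+\frac{|\tilde u(z)|}{L(z)}\Bigr).
\]
We show that, for small $h$,
\begin{equation}\label{eq:MM}
M+M'\le C\theta .
\end{equation}
In view of \eqref{eq:taylor}, the case $\theta=0$ proves that $A_h$ is invertible, and the case $\theta=1$ gives the two bounds.

\emph{Step 1: $M'\le C(\theta+M)$.} Since $h\br z\le C$, we have
\begin{equation}\label{eq:low}
h|\nabla\tilde u|+h^2|\tilde u|\le Ch^{1/2}M'\br z^{-3/2},\qquad
h^2(\eps+|\nabla\tilde u|)\le Ch^{1/2}(M+M')\br z^{-5/2}.
\end{equation}
Let $\bar M=\theta+M+h^{1/2}M'$. By Lemma~\ref{lem:resid}, the functions $F$, $g_1$ and $g_0|_\Lambda$ are bounded by $C\bar M\br\zeta^{-3/2}$. Outside $\Lambda$ we have $|g_0|\le C\bar M\br\zeta^{-5/2}$. In particular the total variation of $\mu$ is at most $C\bar M$.

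We split the $\mu$-integrals in \eqref{eq:rep} and \eqref{eq:repgrad} at $|\zeta-z|=\br z/2$. In the outer part $|\cG|\le CL(z)$ and $|K|\le C/\br z$. In the inner part $\br\zeta\asymp\br z$ and $|\cG|\le CL(z)+C\log(\br z/|z-\zeta|)$. There the last logarithm contributes $O(\bar M\br z^{-1/2})$, and $K$ contributes $O(\bar M\br z^{-3/2}\log(2\br z))$. For the terms with $F$ we use
\[
\int_{\R^2}\frac{\br\zeta^{-3/2}}{|z-\zeta|}\,d\zeta\le C,\qquad
\int_{\R^2}\frac{\br\zeta^{-3/2}}{(1+|z-\zeta|)^2}\,d\zeta\le C\br z^{-3/2}\log(2\br z).
\]
Altogether $M'\le C\bar M$. For small $h$ we absorb the term $h^{1/2}M'$ and get $M'+\bar M\le C(\theta+M)$.

\emph{Step 2: oscillation of the gradient.} Suppose that $|z-z'|\le R$, that $4\le R\le\br z^{1/2}$ and that $C_0R\le\br z/2$. We claim that
\begin{equation}\label{eq:osc}
|\nabla\tilde u(z)-\nabla\tilde u(z')|\le C\bar M\br z^{-3/2}\log R .
\end{equation}
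Subtract the formulas \eqref{eq:repgrad} for $z$ and $z'$. By \eqref{eq:K1}, the region $|\zeta-z|\le C_0R$ contributes $O(\bar M\br z^{-3/2}\log R)$. By \eqref{eq:K2}, the region $C_0R\le|\zeta-z|\le\br z/2$ contributes $O(\bar M\br z^{-3/2})$, and the remaining region contributes $O(\bar MR\br z^{-2})$. This proves \eqref{eq:osc}.

\emph{Step 3: $M\le C\theta$ for small $h$.} Otherwise there is a sequence of grids with $h\to0$, and there are functions $u$ as above with $M=1$ and $\theta\to0$. Choose $z_h$ with $\br{z_h}^{3/2}\eps(z_h)\ge\frac12$, and put $v_h=\br{z_h}^{3/2}u$. We check the hypotheses of Lemma~\ref{lem:blow}. Hypothesis (ii) follows from \eqref{eq:low} and Step 1. Passing to a subsequence, we have two cases.

If $\br{z_h}$ is bounded, then (i) follows from Step 1, and (iii) follows from $\theta\to0$. If $\br{z_h}\to\infty$, then (i) follows from $M=1$ and \eqref{eq:osc}, and the data eventually vanish in $B_R(z_h)$. In both cases $\eps_{v_h}(z_h)\to0$, contrary to the choice of $z_h$. Steps 1 and 3 give \eqref{eq:MM}.
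\end{proof}

\subsection{Estimating $\|A_h^{-1}\|_p$ and the error}

Let $\|\cdot\|_p$ be the matrix norm induced by the unweighted vector $p$-norm, and let $\nabla_h$ be the gradient by central differences. We extend a solution $u\in C^4(\overline\Omega)$ of \eqref{eq:pde} to the plane with a comparable $C^4$ norm.

\begin{theorem}\label{th:conv}
Under the assumptions of Theorem~\ref{th:green}, for all small $h$ and all $1\le p\le\infty$,
\[
C^{-1}h^{-1/p}\le\|A_h^{-1}\|_p\le Ch^{-1/p}.
\]
If $u\in C^4(\overline\Omega)$ solves \eqref{eq:pde} and $u_h$ solves \eqref{eq:scheme}, then
\begin{align}
|u_h(P)-u(P)|&\le Ch^2\|u\|_{C^4}&&\text{for $P$ active},\label{eq:err}\\
|\nabla_hu_h(P)-\nabla u(P)|&\le Ch^2\bigl(1+\bigl|\log(\dist(P,\Gamma)+h)\bigr|\bigr)\|u\|_{C^4}&&\text{for }P\in\Omega_h.\label{eq:errgrad}
\end{align}
\end{theorem}

\begin{proof}
By Theorem~\ref{th:green}, the absolute row sums of $A_h^{-1}$ are $O(1)$ and the absolute column sums are $O(h^{-1})$. The Riesz--Thorin theorem gives the upper bound for all $p$.

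Since $Q_G$ reproduces quadratics, all entries of $\tau=A_h(u_h-u)$ are $O(h^2\|u\|_{C^4})$. This proves \eqref{eq:err}. Estimate \eqref{eq:errgrad} follows from the second bound of Theorem~\ref{th:green}, together with
\[
\sum_{Z\in\Omega_h}\frac{h^2}{|P-Z|+h}\le C,\qquad
\sum_{Z\text{ ghost}}\frac h{|P-Z|+h}\le C\bigl(1+\bigl|\log(\dist(P,\Gamma)+h)\bigr|\bigr).
\]

Finally take $f=0$ and $g=1$. The right-hand side of \eqref{eq:scheme} has $p$-norm $O(h^{-1/p})$. The exact solution is smooth and not identically zero, so by \eqref{eq:err} the $p$-norm of $u_h$ is at least $C^{-1}h^{-2/p}$. This gives the lower bound.
\end{proof}

By \eqref{eq:errgrad}, the gradient is second order accurate on compact subsets of $\Omega$, and in the discrete $L^p(\Omega)$ norm for every $p<\infty$. In the maximum norm this fails in general.

\begin{theorem}\label{th:sharp}
Let $u$ and $u_h$ be as in Theorem~\ref{th:conv}. Assume that at some $z^\circ\in\Gamma$ the normal is parallel to $e_1$, the curvature is nonzero, and $\partial_1^3u(z^\circ)\ne0$. Then there is $c>0$, depending on $u$, such that for all sufficiently small $h$ and every position of the grid
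\[
\max_{\Omega_h}|\nabla_hu_h-\nabla u|\ge c\,h^2|\log h| .
\]
\end{theorem}

\begin{proof}
The idea is that the truncation error jumps where $\Gamma$ crosses a grid line, and a jump in Neumann data makes the tangential derivative logarithmically large.

We may assume that $e_1$ is the inner normal at $z^\circ$. The interior entries of $\tau$ contribute $O(h^2)$ to the gradient. We work in grid units, and let $v$ be the grid function with data $\hat f=0$ and $\hat g=h^{-2}\tau=O(1)$. The rest of the error is $h^3v$. Summing \eqref{eq:MM} over the ghost nodes gives
\[
\eps_v\le C,\qquad|\nabla\tilde v|\le C|\log h|,\qquad|\tilde v|\le C/h .
\]
By \eqref{eq:taylor}, it suffices to prove $\sup|\nabla\tilde v|\ge c|\log h|$. In Lemma~\ref{lem:resid} we now have $F=O(\eps_v)$ and $g_1=\hat g+O(\eps_v)+o(1)$. Moreover $g_0=O(\eps_v)+o(1)$ in $\Lambda$, and $g_0=O(h^2|\log h|)$ outside $\Lambda$. This last part contributes $o(1)$ to \eqref{eq:repgrad}. Hence, by \eqref{eq:K1} and \eqref{eq:K2}, for $|z-z'|\le R$ and $R\ge4$,
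\begin{equation}\label{eq:near}
\nabla\tilde v(z)-\nabla\tilde v(z')=J(z)-J(z')+O(1)=O(\log R),
\end{equation}
where $J$ is the sum of the two integrals in \eqref{eq:repgrad} restricted to $\zeta\in B_{C_0R}(z)$.

\emph{Step 1: a jump in the data.} Near $z^\circ$, the curve $\Gamma^h$ is a graph over the $z_2$ axis whose second derivative has exact order $h$. Choose a point $z^*$ on this graph such that $z_1^*$ is an integer and $1\le|z_1^*-z_1^\circ|\le2$. Then $|z^*-z^\circ|\asymp h^{-1/2}$. Let $R=h^{-1/4}$. In $B_{2C_0R}(z^*)$ the slope of the graph has exact order $h^{1/2}$. So in this disc $\Gamma^h$ stays within $o(1)$ of the grid line $z_1=z_1^*$, and crosses it only at $z^*$. The ghost nodes have $x=o(1)$ on one side of $z^*$ and $x=1+o(1)$ on the other, while $y$ and $\nu_2$ are $o(1)$. The error formula for quadratic interpolation gives
\[
\hat g=-\tfrac16\,\partial_1^3u(z^\circ)\,(3x^2-6x+2)+o(1),
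\]
with the derivative of $u$ taken in the original units. Thus $\hat g(G)=g_\pm+o(1)$ for $\pm(G_2-z_2^*)>0$, where $|g_+-g_-|=\frac12|\partial_1^3u(z^\circ)|$.

\emph{Step 2: $\eps_v$ is small away from the jump.} For each $\delta>0$ there is $R_\delta$ such that, for small $h$,
\[
\eps_v(z)\le\delta\qquad\text{whenever }R_\delta\le|z-z^*|\le C_0R .
\]
Otherwise we find a sequence $h\to0$ and points $z_h$ in this disc with $|z_h-z^*|\to\infty$ and $\eps_v(z_h)>\delta$. This contradicts Lemma~\ref{lem:blow}, whose hypotheses hold by the bounds on $v$, by \eqref{eq:near} and by Step 1.

\emph{Step 3: the kernel on the boundary.} For $\zeta\in\Gamma$, in the original units, the function $\cG(\cdot,\zeta)+\frac1\pi\log|\cdot-\zeta|$ solves \eqref{eq:pde} with data bounded by $C(1+|\log|\cdot-\zeta||)$. This is because the double layer kernel of a smooth curve is bounded. By \eqref{eq:G} and H\"older's inequality, the gradient of this function is $O(\dist(\cdot,\Gamma)^{-1/2})$. In grid units we deduce
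\[
K(z^*,\zeta)=\frac{\zeta-z^*}{\pi|\zeta-z^*|^2}+O\bigl(|\zeta-z^*|^{-2}+h^{1/2}\bigr),\qquad\zeta\in\Gamma^h,\quad|\zeta-z^*|\ge4 .
\]

\emph{Step 4.} Use \eqref{eq:near} with $z=z^*$ and $z'=z^*+Re_1$. The boundary density $g_\pm$ contributes $O(1)$ to $J(z')$. By Step 3, it contributes $\frac1\pi(g_+-g_-+o(1))\log R$ to the second component of $J(z^*)$. By Step 2 and \eqref{eq:K1}, all other terms are bounded by $C(\delta+o(1))\log R+C_\delta$. Since $\delta$ is arbitrary,
\[
|\partial_2\tilde v(z^*)-\partial_2\tilde v(z')|=\Bigl(\frac{|\partial_1^3u(z^\circ)|}{8\pi}+o(1)\Bigr)|\log h| .\qedhere
\]
\end{proof}

\subsection{Norm estimates: comments}\label{ssec:comments}

\begin{itemize}
\item The order $h^{-1/p}$ is the one found in \cite{CERSS} for the Dirichlet problem on an interval. It comes only from the scaling of the ghost rows. If these are multiplied by $h^{-1}$, Theorem~\ref{th:green} shows that the inverse is bounded in every $p$-norm. The condition number is then $O(h^{-2})$, however $\Gamma$ cuts the cells.
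\item Theorem~\ref{th:green} remains true if, at the exceptional ghost nodes, $Q_G$ is replaced by the affine interpolant on $(0,0),(1,0),(1,1)$. Its proof uses only exactness on affine functions and the limits of the rows. The new limit row is $u_{10}-u_{00}$, and it occurs only for $s=0$ and $x=1$. It gives $X(0,j)\doteq\alpha_j$ and replaces $4$ by $3$ in \eqref{eq:four}, which is all that was used in Subsection~\ref{ssec:second}. These rows are only first order consistent, so we do not claim \eqref{eq:err} and \eqref{eq:errgrad} for this variant.
\end{itemize}

\subsection{Spectral analysis and the pure Neumann problem}\label{ssec:spec}

Here $\gamma=0$, and $\kappa\ge0$ may vanish identically. Let $\Pi$ be the diagonal matrix with entries $1$ at the interior nodes and $0$ at the ghost nodes. The \emph{discrete eigenvalues} are the roots of $\det(A_h-\lambda\Pi)$, counted with multiplicity.

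\begin{theorem}\label{th:spec}
\begin{itemize}
\item[(a)] Let $\mathcal O\subset\mathbb C$ be a bounded open set whose boundary contains no eigenvalue of the problem $-\Delta u=\lambda u$, $\partial_nu+\kappa u=0$. For small $h$, the discrete and the exact eigenvalues in $\mathcal O$ can be paired, with multiplicity, so that their differences are $O(h^2)$. The constants depend also on $\mathcal O$.
\item[(b)] Let $\kappa\equiv0$. For small $h$, the system
\[
-\Delta_hu_h+c_h=f\ \text{ in }\Omega_h,\qquad\partial_nQ_Gu_h(B)=g(B),\qquad\sum_{\Omega_h}u_h=0
\]
has a unique solution $(u_h,c_h)$ with $c_h\in\R$, and $\|u_h\|_\infty+|c_h|\le C(\|f\|_\infty+\|g\|_\infty)$. Suppose that $u\in C^4(\overline\Omega)$ solves \eqref{eq:pde}, with its additive constant fixed by $\sum_{\Omega_h}u=0$. Then $c_h=O(h^2)$, and \eqref{eq:err}, \eqref{eq:errgrad} and Theorem~\ref{th:sharp} hold.
\end{itemize}
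\end{theorem}

\begin{proof}
The matrix $A_h+\Pi$ is that of the scheme with $\gamma=1$, to which the previous results apply. For $f\in C(\overline\Omega)$, let $\cS f$ be the solution of \eqref{eq:pde} with $\gamma=1$ and $g=0$. Let $\cS_hf$ be the piecewise bilinear interpolant of the corresponding discrete solution, extended as in Subsection~\ref{ssec:tools}. Summing \eqref{eq:MM} over the interior nodes and using \eqref{eq:taylor}, we see that $\cS_hf$ has Lipschitz norm at most $C\max_{\Omega_h}|f|$. By \eqref{eq:err}, $\|(\cS-\cS_h)f\|_\infty=O(h^2)$ for smooth $f$. By density, $\cS_h\to\cS$ pointwise on $C(\overline\Omega)$.

(a) The nonzero eigenvalues of $\cS_h$ are those of the interior block of $(A_h+\Pi)^{-1}$. With multiplicity, they are the numbers $1/(1+\lambda)$, where $\lambda$ is a discrete eigenvalue. The eigenvalues of $\cS$ are semisimple, since $\cS$ is symmetric in $L^2$, and its eigenfunctions are smooth. The result of \cite{Os} quoted in Subsection~\ref{ssec:tools} gives the claim.

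(b) Suppose that the a priori bound fails. Then there is a sequence $h\to0$ of solutions with $\|u_h\|_\infty+|c_h|=1$ and with data tending to zero. By Theorem~\ref{th:conv}, $u_h$ differs by $o(1)$ from the discrete solution with $\gamma=1$, interior data $u_h-c_h$ and zero boundary data. The latter is uniformly Lipschitz. Along a subsequence, therefore, $c_h\to c$ and $u_h$ converges uniformly to a function $v$, with $v=\cS(v-c)$, $\int_\Omega v=0$ and $\|v\|_\infty+|c|=1$. But $-\Delta v+c=0$ and $\partial_nv=0$ force $c=0$ and then $v=0$, a contradiction. The bound implies unique solvability, because the system is square.

Applied to $u_h-u$, the bound gives \eqref{eq:err} and $c_h=O(h^2)$. Hence $(A_h+\Pi)(u_h-u)$ has interior entries $O(h^2)$, and its ghost entries are the usual truncation errors. The proofs of \eqref{eq:errgrad} and of Theorem~\ref{th:sharp} use nothing else.
\end{proof}

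\section{Conclusions}\label{sec:final}

For Neumann and Robin conditions on smooth planar domains, the nine-point Coco--Russo scheme of Subsection~\ref{ssec:method} is stable for small $h$, uniformly in the position of the grid. Solutions of class $C^4$ and individual eigenvalues converge with order two. In the maximum norm the gradient loses at most one logarithm, and it does lose it under the hypotheses of Theorem~\ref{th:sharp}.

Several problems remain. The constants $h_0$ and $C$ come from a compactness argument and are not explicit. Mixed conditions, with Dirichlet and Neumann arcs meeting at a point, are not covered: the solutions are then in general not in $H^2$, and a different Liouville theorem is needed at the junction. Corners, three dimensions and the higher order closures of \cite{CR24,CCCP} are not covered either.

The particular weights of the scheme enter the stability proof only through Theorem~\ref{th:MT}. This suggests a route for other closures of the five-point Laplacian, such as that of \cite{DLLVW}: insert their limit rows in \eqref{eq:MTid} and look for bounds like those of Lemma~\ref{lem:q}.

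\end{document}
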